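# Minimax-optimal and near-linear-time separation of linear-quadratic near-separable mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study blind source separation of linear-quadratic (LQ) mixtures in which every source appears among the $n$ samples. Kervazo, Gillis and Dobigeon proved two guarantees for this problem. Their greedy algorithm needs a restrictive condition on its residuals. Their brute-force algorithm has error $O(\sqrt\epsilon/\alpha_4)$, where $\epsilon$ is the noise level and $\alpha_q$ is the margin separating a source from the other products of at most $q$ sources. We propose two algorithms with error $O(\epsilon/\alpha_2)$ and no residual condition. The first needs a weaker hypothesis than the brute-force algorithm, tolerates more noise, and is near-quadratic in $n$. The second is near-linear in $n$, for sources with entries below one in magnitude and a positive margin at all orders. We also determine the minimax error up to constants: it jumps from $\epsilon/\alpha_2$ to $\epsilon/\alpha_4$ at $\epsilon\asymp\alpha_2\alpha_4$. Finally, order-three conditions do not ensure identifiability, and the quadratic cost of the first algorithm is optimal under its hypothesis unless the randomized strong exponential time hypothesis fails.

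## 1. Introduction

Blind source separation (BSS) seeks a few elementary signals, the sources, from observed mixtures of them. For linear mixtures, Arora et al. [2] showed that the problem is tractable and stable when each source appears as a sample. Their error is proportional to the noise level divided by the margin between a source and the convex hull of the others. This near-separable linear model has since been analyzed in depth [3–7].

Much less is known when the mixtures also contain products of sources. Deville [8] obtained noiseless identifiability for bilinear mixtures under rank assumptions. To our knowledge, the guarantees of Kervazo, Gillis and Dobigeon [1] are still the best available in the presence of noise.

### 1.1. Near-separable LQ mixing model

Let $W=[w_1,\dots,w_r]\in\mathbb R^{m\times r}$ contain the sources. Let $\Pi_q(W)$ list the Hadamard products of between one and $q$ sources, repetitions allowed. Thus $\Pi_2(W)$ has $\tilde r=r(r+3)/2$ columns: the sources, and the *virtual sources* $w_p\odot w_l$. Write $\mathcal H(G)$ for the convex hull of a list $G$ and the origin. The margins are
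$$\alpha_q=\min_j\operatorname{dist}\big(w_j,\mathcal H(\Pi_q(W)_{\setminus j})\big),\qquad \alpha_\infty=\inf_q\alpha_q,$$
where the subscript $\setminus j$ removes the column $w_j$.

**Definition 1.1** (following [1]). A matrix $\bar X\in\mathbb R^{m\times n}$ is *LQ near-separable* with noise level $\epsilon$ if there is a matrix $X=\Pi_2(W)H$ such that:

- each column of $H$ is nonnegative and sums to at most one;
- for each $j\le r$, some column of $H$ is the unit vector selecting $w_j$;
- $\|\bar x_i-x_i\|_2\le\epsilon$ for all $i$, and $\alpha_2>0$.

We will also use a margin that only involves the interactions present in the data:
$$\alpha_X=\min_j\operatorname{dist}\big(w_j,\mathcal H(W_{\setminus j}\cup\{x_i\odot x_{i'}:1\le i,i'\le n\})\big).$$
The products $x_i\odot x_{i'}$ include all virtual sources. They also lie in the hull of the products of two to four sources. Hence
$$\alpha_\infty\le\alpha_4\le\alpha_X\le\alpha_2\le\alpha_1. \tag{1.1}$$

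**Application (Hyperspectral imaging).** The sources are reflectance spectra, whose entries lie between zero and one. The virtual sources model double scattering. The number $n$ of pixels can reach millions, so the dependence of the cost on $n$ is the main computational concern.

### 1.2. Known guarantees and their limitations

For sources of norm at most one, the results of [1] read as follows.

- The greedy algorithm SNPALQ has error $O(\epsilon/\beta^2)$ when $\epsilon\lesssim\beta^4$, for a parameter $\beta\le\alpha_2$ [1, Theorem 3.2]. It requires a *residual condition*: at each iteration, some remaining source must have a residual more than twice that of every virtual source. In the tests of [1] with ten real spectra, this held for only about 5% of the subsets of sources.
- The brute-force algorithm BF has error $O(\sqrt\epsilon/\alpha_4)$ when $\epsilon\lesssim\alpha_1^2\alpha_4^2$ [1, Theorem 3.3]. It projects each of the $n$ samples onto a hull with $\Theta(n^2)$ generators.

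The authors recommend applying BF to the output of SNPALQ. When the residual condition fails, however, they have no bound on the size of that output.

### 1.3. Contributions

We introduce two algorithms, AP (all products) and IP (iterated products). The table omits absolute constants, and $\rho$ bounds the magnitude of the entries.

| Algorithm | Hypothesis | Admissible noise | Error | Cost in $n$ |
|---|---|---|---|---|
| SNPALQ [1] | $\beta>0$, residual condition | $\beta^4$ | $\epsilon/\beta^2$ | $n$ |
| BF [1] | $\alpha_4>0$ | $\alpha_1^2\alpha_4^2$ | $\sqrt\epsilon/\alpha_4$ | $n$ problems of size $n^2$ |
| AP | $\alpha_X>0$ | $\alpha_2\alpha_X$ | $\epsilon/\alpha_2$ | $\tilde O(n^2)$ |
| IP | $\alpha_\infty>0$, $\rho<1$ | $(1-\rho)\alpha_2\alpha_\infty$ | $\epsilon/\alpha_2$ | $\tilde O(n)$ |

- AP improves on BF in every column (Theorem 3.1). Products of order above two only limit the admissible noise and disappear from the error.
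- IP removes the residual condition while remaining near-linear in $n$ (Theorem 3.2).
- Under the hypotheses of SNPALQ, a cheap post-processing also lowers its error to $O(\epsilon/\alpha_2)$ (Proposition 3.3).
- The error and the admissible noise of AP are optimal up to constants, as are those of IP for fixed $\rho$ (Theorem 3.4). The exponent of $n$ for AP is conditionally optimal (Theorem 3.5).

### 1.4. Notation

Norms are Euclidean, and matrices are identified with their lists of columns. For each $j$, we fix a column $\bar w_j$ of $\bar X$ whose noiseless version is $w_j$. The diameter of $\mathcal H(\Pi_2(W))$ is denoted $D$.

The number $\rho$ is a known bound on the magnitude of the entries of $X$ and $\bar X$, and $L=\max(1,2\rho)$. One can always take $\rho=\epsilon+\max_{k,i}|\bar X_{ki}|$. Any bound $\rho\le1$ on the entries of $W$ is also valid once $\bar X$ is clipped to $[-\rho,\rho]$, which does not increase the noise.

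A list $G$ *$\tau$-covers* $Y$ if every point of $Y$ is within $\tau$ of $\mathcal H(G)$. The Hausdorff distance between sets of columns is $d_H$. An algorithm *recovers $W$ up to error $\delta$* if it returns exactly $r$ columns which can be ordered so that $\|\hat w_j-w_j\|\le\delta$ for all $j$.

## 2. Two algorithms for LQ-BSS: AP and IP

SNPALQ accounts for $w_p\odot w_l$ only after extracting both factors. Until then, this product can be mistaken for a source. We instead account for all virtual sources in advance, through a list with the following properties.

**Definition 2.1.** Let $\eta\ge\epsilon$ and $a>0$. A nonempty finite list $V$ is an *$(\eta,a)$-surrogate* if:

- **(S1)** $V$ $\eta$-covers the virtual sources;
- **(S2)** for each $j$, there is a unit vector $u_j$ such that $\phi_j(z)=u_j^T(w_j-z)$ is at least $a$ on $\mathcal H(\Pi_2(W)_{\setminus j})$ and at least $a-\eta$ on $V$.

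AP and IP differ only in the surrogate they build. Their inputs are $\bar X$, $r$, $\epsilon$ and $\rho$. Neither needs to know any margin.

### 2.1. Extracting the sources from a surrogate

We use Clarkson's reweighting method [9, 10], which was applied to approximate convex hulls in [11]. It provides a routine $\mathrm{Cover}(Y,G,\tau,k)$, described in Appendix A. If at most $k$ elements of $G$ suffice to $\tau$-cover $Y$, this routine returns $O(mk\log 2k)$ elements of $G$ that do so. Set $k_0=(m+1)\tilde r$.

**Algorithm 1: $\mathrm{Select}(V,\eta)$.**

1. *Screening.* Compute $S=\mathrm{Cover}(\bar X,\bar X\cup V,2\eta,k_0)$. The *candidates* are the columns of $\bar X$ that belong to $S$.
2. *Isolation.* For each candidate $y$, find the least $R=R(y)\ge0$ such that
$$V\cup\{\bar x_i:\|\bar x_i-y\|>R\}$$
does not $2\eta$-cover $y$. Discard $y$ if there is no such $R$.
3. *Pruning.* Scan the candidates by nondecreasing $R(y)$. Keep $y$ if it is farther than $2R(y)$ from every candidate already kept. If none is kept, return any one column of $\bar X$.
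4. *Refinement.* If the number of kept columns is not $r$, return them. Otherwise, call them $\hat W$. Let $e_j$ be the residual of the projection of $\hat w_j$ onto $\mathcal H(\Pi_2(\hat W)_{\setminus j})$. For each $j$, return a column maximizing $e_j^T\bar x_i$ subject to $\|\bar x_i-\hat w_j\|\le R(\hat w_j)$.

Step 2 is the robust-loner test of [2, 1] with an adaptive radius. Step 3 is a rule of Mettu and Plaxton [13]. Step 4 resembles the clean-up pass used for linear mixtures in [14].

### 2.2. All products

**Algorithm 2: AP.** Return $\mathrm{Select}(V,L\epsilon)$, where $V=\{\bar x_i\odot\bar x_{i'}:1\le i,i'\le n\}$.

### 2.3. Iterated products

To avoid forming $n^2$ products, IP uses a contraction. Suppose that a short list $S$ covers the sources within $\delta$. In a virtual source $w_p\odot w_l$, only $w_p$ needs to be approximated from $S$, because $w_l$ is one of the samples. Up to noise, the $n|S|$ products of $S$ with the samples therefore cover the virtual sources within $\rho\delta$. Cover then produces a new short list with this better accuracy, and the process can be repeated.

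**Algorithm 3: IP** (for $\rho<1$ and $\epsilon>0$).

1. Set $V_0=\emptyset$, $\eta_0=\sqrt m+\epsilon$ and $T=\lceil(1-\rho)^{-1}\ln(\eta_0/\epsilon)\rceil$.
2. For $t=0,\dots,T-1$, set
$$S_t=\mathrm{Cover}(\bar X,\bar X\cup V_t,\eta_t+\epsilon,k_0),$$
$$V_{t+1}=\{g\odot\bar x_i:g\in S_t,\ 1\le i\le n\},\qquad \eta_{t+1}=\rho\eta_t+3\epsilon.$$
3. Return $\mathrm{Select}(V_T,4\epsilon/(1-\rho))$.

### 2.4. Computational cost

We count arithmetic operations, and projections of a point onto the hull of $\operatorname{poly}(m,r)$ points. These projections are convex quadratic programs whose size does not depend on $n$. The costs below are expectations over the random choices of Cover. The recovery guarantees hold for every run.

By Lemma A.1, each covering test in step 2 of Select is one call to Cover with a single target and $k=m+1$. A binary search over the distances $\|\bar x_i-y\|$ finds $R(y)$ in $O(\log n)$ tests. There are only $\operatorname{poly}(m,r)$ candidates. Select therefore costs $M\operatorname{poly}(m,r,\log M)$, where $M=n+|V|$.

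- *AP* costs $n^2\operatorname{poly}(m,r,\log n)$.
- *IP* costs $Tn\operatorname{poly}(m,r,\log n)$, since $|V_t|\le n\operatorname{poly}(m,r)$ for every $t$.

## 3. Theoretical results

Throughout, $\bar X$ satisfies Definition 1.1. The proofs are in Appendix B.

### 3.1. Robustness of AP

**Theorem 3.1 (Robustness of AP).** *Assume $\alpha_X>0$.*

1. *At any noise level, AP returns a set $\hat W$ of at most $r$ columns with $d_H(\hat W,W)\le61LD\epsilon/\alpha_X$.*
2. *If $\epsilon\le\alpha_2\alpha_X/(250L^2D)$, then AP recovers $W$ up to error $6D\epsilon/\alpha_2$.*

**Condition on $\alpha_X$.** By (1.1), the theorem holds with $\alpha_4$ in place of $\alpha_X$. For linear mixtures, $\alpha_X=\alpha_2$.

More generally, suppose that $\rho\le1$ and that the quadratic coefficients of each sample sum to at most $\nu$. In $x_i\odot x_{i'}$, the products of three or four sources then have total weight at most $2\nu$, and each has norm at most $\rho^2D$. Hence
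$$\alpha_X\ge\alpha_2-2\nu\rho^2D.$$
Weakly nonlinear mixtures thus need no assumption beyond order two. Taking the nonlinearity level into account was suggested as future work in [1].

### 3.2. Robustness of IP

**Theorem 3.2 (Robustness of IP).** *Assume $\rho<1$, $\epsilon>0$ and $\alpha_\infty>0$.*

1. *At any noise level, IP returns a set $\hat W$ of at most $r$ columns with $d_H(\hat W,W)\le244D\epsilon/((1-\rho)\alpha_\infty)$.*
2. *If $\epsilon\le(1-\rho)\alpha_2\alpha_\infty/(2000D)$, then IP recovers $W$ up to error $6D\epsilon/\alpha_2$.*

**Condition on $\alpha_\infty$.** The proof only uses $\alpha_{2T+2}$. Moreover, $\alpha_\infty\ge\alpha_q-\rho^qD$, because products of more than $q$ sources have norm at most $\rho^qD$.

For $W\ge0$ there is a simple sufficient condition. Suppose that for each $j$, some unit vector $u_j\ge0$ satisfies $u_j^Tw_j\ge g$ and $u_j^T(w_j-w_l)\ge g$ for all $l\ne j$. Every product of two or more sources is entrywise at most $\rho w_l$ for some $l$. It follows that $\alpha_\infty\ge(1-\rho)g$. In hyperspectral terms, it suffices that each material be the brightest for some weighting of the bands.

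### 3.3. Refinement as a post-processing of SNPALQ

We do not claim that the residual condition implies the hypotheses above. When it holds, the last step of Select can be used on its own.

**Proposition 3.3 (Refinement).** *Let $\hat W$ consist of $r$ columns of $\bar X$ with $\|\hat w_j-w_j\|\le\alpha_2/(8L)$ for all $j$. Define $e_j$ as in step 4 of Select. Over any set of columns of $\bar X$ that contains $\bar w_j$, every maximizer of $e_j^T\bar x_i$ is within $6D\epsilon/\alpha_2$ of $w_j$.*

For sources of norm at most one and $\epsilon\le c\beta^4$, the error guaranteed by [1, Theorem 3.2] is $O(c\beta^2)$. The proposition therefore applies when $c$ is small. Using $r$ small projections and $O(mnr)$ operations, it improves the error from $O(\epsilon/\beta^2)$ to $O(\epsilon/\alpha_2)$.

### 3.4. Optimality of the guarantees

**Theorem 3.4 (Indistinguishable mixtures).** *There is an absolute constant $c>0$ with the following property. Let $0<a\le b\le c$ and $\epsilon>0$. In cases 1 and 2, some $\bar X\in[0,\frac12]^{50\times4}$ satisfies Definition 1.1 for two source matrices $W,W'\in[0,\frac12]^{50\times3}$, both with $\alpha_2\ge b$ and $\alpha_\infty\ge a$.*

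1. *For any $\epsilon$, one can have $d_H(W,W')\ge c\min(1,\epsilon/b)$.*
2. *If $\epsilon\ge ab/c$, one can have $d_H(W,W')\ge c\min(1,\epsilon/a)$.*

*Moreover, some noiseless matrix has two different sets of sources $W,W'$ for which both $\Pi_3(W)$ and $\Pi_3(W')$ have full column rank.*

**Minimax error.** Any estimator errs by at least $d_H(W,W')/2$ on one of the two explanations. Consider the mixtures with $\rho=\frac12$, $D\le4$, $\alpha_2\ge b$ and $\alpha_4\ge a$. By Theorems 3.1 and 3.4, the best worst-case Hausdorff error over this class is, up to absolute constants,
$$\begin{cases}\epsilon/b&\text{if }\epsilon\le ab/1000,\\ \min(1,\epsilon/a)&\text{if }\epsilon\ge ab/c.\end{cases}$$
The same holds with $\alpha_X$ or $\alpha_\infty$ in place of $\alpha_4$. The error thus jumps by a factor $b/a$ at $\epsilon\asymp ab$. In particular, the product of two margins in our noise conditions cannot be avoided.

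**Order of the margin.** By the last statement of the theorem, even $\alpha_3>0$ does not make the sources identifiable. The residual condition of [1] therefore cannot be dropped without some replacement.

**Theorem 3.5 (Quadratic lower bound).** *Let $0<\gamma<1$. Unless the randomized strong exponential time hypothesis fails, no randomized algorithm recovers $W$ with probability $2/3$, in time $n^{2-\gamma}\operatorname{poly}(m,r)$, from every noiseless mixture with $\alpha_X>0$. This holds even for half-integer entries of magnitude $O(r)$.*

## 4. A numerical example

The following noiseless example can be checked by hand. Take
$$w_1=(0.9,\,0.8),\qquad w_2=(0.8,\,0.85),\qquad X=[w_1,\ w_2,\ w_2\odot w_2].$$
Comparing entries in band $j$ for source $j$ gives $\alpha_\infty\ge0.05$. Theorems 3.1 and 3.2 therefore apply with $\rho=0.9$. For a small enough input $\epsilon>0$, both algorithms return $W$ exactly.

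SNPALQ first selects the longest column, $w_1$. It then selects the column farthest from $C=\mathcal H(w_1,w_1\odot w_1)$. Let $u=(-0.8,\,0.9)$, so that $u^Tz\le0$ on $C$. Projecting $w_2$ onto the segment $[0,w_1]$ gives
$$\operatorname{dist}(w_2,C)\le\frac{0.125}{\|u\|}<\frac{0.13825}{\|u\|}=\frac{u^T(w_2\odot w_2)}{\|u\|}\le\operatorname{dist}(w_2\odot w_2,C).$$
After $r=2$ steps, SNPALQ has thus selected a virtual source, at distance more than $0.2$ from $w_2$.

## 5. Conclusion

We determined the minimax error of near-separable LQ separation and attained it in near-quadratic time, under a weaker hypothesis than that of BF. For entries below one in magnitude, a contraction gives near-linear time under an all-order margin.

The factors in $m$ and $r$ are much larger than for SNPALQ, and we have not tested the algorithms on real data. The instances in Theorem 3.5 have large signed entries and are only shown to satisfy $\alpha_X>0$. Whether $\alpha_4>0$ alone permits near-linear time remains open.

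## Appendix A. A few useful known results

We use three elementary facts.

- **(F1)** Let $C$ be compact and convex, and let $w\notin C$. If $u$ is the normalized residual of the projection of $w$ onto $C$, then $u^T(w-z)\ge\operatorname{dist}(w,C)$ for all $z\in C$.
- **(F2)** Consider a Hadamard product of $p$ factors. Moving each factor by at most $\delta$, with all entries staying in $[-\rho,\rho]$, moves the product by at most $p\rho^{p-1}\delta$. This follows by telescoping.
- **(F3)** A product of $p$ columns of $X$ lies in the hull $\mathcal H$ of the products of $p$ to $2p$ sources. This follows by expanding the product.

We also use the net theorem [12]. There is an absolute constant $C_0$ such that, for any finitely supported probability measure on $\mathbb R^m$, the following holds with probability at least $\frac12$: a sample of $s=\lceil C_0mk\ln2k\rceil$ independent points meets every open halfspace of measure greater than $1/(2k)$.

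**The routine $\mathrm{Cover}(Y,G,\tau,k)$.** Give weight one to each element of $G$, and repeat the following round.

1. Draw a list $S$ of $s$ elements independently, in proportion to the weights. If $S$ $\tau$-covers $Y$, return $S$.
2. Otherwise, take $y\in Y$ whose projection $z$ onto $\mathcal H(S)$ has residual $e=y-z$ with $\|e\|>\tau$. Let $F=\{g\in G:e^Tg>e^Tz\}$.
3. If $F$ has at most a fraction $1/(2k)$ of the total weight, double the weights in $F$. Return "none" once the number of doublings exceeds $6k\ln|G|$.

**Lemma A.1** (after [9–11]). *Cover takes $O(1+k\log|G|)$ rounds in expectation. It returns a list whenever at most $k$ elements of $G$ suffice to $\tau$-cover $Y$. For a single target and $k=m+1$, it returns a list if and only if $G$ $\tau$-covers that target.*

*Proof.* By the projection inequality, $F\cap S=\emptyset$ and $e^Tz\ge0$. By the net theorem, each round therefore returns or doubles with probability at least $\frac12$. This bounds the number of rounds.

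Suppose that $G^*\subseteq G$ has at most $k$ elements and $\tau$-covers $Y$. In step 2, some $z^*\in\mathcal H(G^*)$ satisfies
$$e^Tz^*\ge e^Ty-\tau\|e\|>e^Tz\ge0.$$
Hence $G^*$ meets $F$. After $J$ doublings, some element of $G^*$ has weight at least $2^{J/k}$, while the total weight is at most $|G|\exp(J/(2k))$. This forces $J\le6k\ln|G|$, so "none" is never returned.

The last claim follows from Carathéodory's theorem. ∎

## Appendix B. Proofs of the main results

### B.1. Proofs for the refinement and for Select

**Lemma B.1.** *Let $u$ be a unit vector such that $\phi(z)=u^T(w_j-z)\ge a>0$ on $\mathcal H(\Pi_2(W)_{\setminus j})$. Then $a\le D$ and, for every $i$,*
$$\|\bar x_i-w_j\|\le\frac Da\big(\phi(\bar x_i)+2\epsilon\big).$$

*Proof.* First, $a\le\phi(0)\le\|w_j\|\le D$. Write $x_i=(1-\theta)w_j+\theta z$ with $\theta\in[0,1]$ and $z\in\mathcal H(\Pi_2(W)_{\setminus j})$. Then $\theta a\le\phi(x_i)\le\phi(\bar x_i)+\epsilon$. Combine this with $\|\bar x_i-w_j\|\le\theta D+\epsilon$. ∎

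**Proof of Proposition 3.3.** Let $\delta=\alpha_2/(8L)$. By (F2), corresponding columns of $\Pi_2(\hat W)$ and $\Pi_2(W)$ are within $L\delta$ of each other. Hence $\|e_j\|\ge\alpha_2-2L\delta>0$.

Put $u=e_j/\|e_j\|$. Apply (F1) to $\hat w_j$ and $\mathcal H(\Pi_2(\hat W)_{\setminus j})$, and then replace $\hat W$ by $W$. This gives
$$\phi(z):=u^T(w_j-z)\ge\alpha_2-4L\delta=\alpha_2/2\quad\text{on }\mathcal H(\Pi_2(W)_{\setminus j}).$$
A maximizer $\bar x_i$ satisfies $\phi(\bar x_i)\le\phi(\bar w_j)\le\epsilon$. Lemma B.1 now gives the bound $6D\epsilon/\alpha_2$. ∎

**Lemma B.2.** *Suppose that $V$ $\eta$-covers the virtual sources, with $\eta\ge\epsilon$. Then some sublist of $\{\bar w_1,\dots,\bar w_r\}\cup V$ with at most $k_0$ elements $(\eta+\epsilon)$-covers $\bar X$.*

*Proof.* By Carathéodory's theorem, each virtual source is $\eta$-covered by at most $m+1$ elements of $V$. Together with the $\bar w_j$, these elements $\eta$-cover $\Pi_2(W)$, and hence $X$ by convexity. The noise adds at most $\epsilon$. ∎

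**Proposition B.3.** *Let $V$ be an $(\eta,a)$-surrogate, and let $\lambda=D\eta/a$. Then $\mathrm{Select}(V,\eta)$ returns at most $r$ columns, at Hausdorff distance at most $61\lambda$ from $W$. If $\lambda\le\alpha_2/(250L)$, it recovers $W$ up to error $6D\epsilon/\alpha_2$.*

*Proof.* Since $a\le D$, we have $\epsilon\le\eta\le\lambda$. By Lemmas A.1 and B.2, the screening step returns a list.

*Each kept ball contains a pure column.* For a candidate $y$ that is not discarded, let $B_y$ be the closed ball of center $y$ and radius $R(y)$. It contains some $\bar w_l$, since otherwise the list in step 2 would $2\eta$-cover $y$ by Lemma B.2.

If $y$ is kept after $y'$, then $\|y-y'\|>2R(y)\ge R(y)+R(y')$. The kept balls are therefore disjoint, so there are at most $r$ of them. If there are exactly $r$, containment defines a bijection between these balls and the $\bar w_l$.

If $a\le6\eta$, then $D\le6\lambda$. Every column is then within $D+\epsilon\le7\lambda$ of every source, which proves the first claim. The second claim is vacuous in this case, since $\alpha_2\le D$. From now on, assume $a>6\eta$.

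*Each source has a nearby candidate of small radius.* The list $S$ $2\eta$-covers $\bar w_j$, and $\phi_j(\bar w_j)\le\epsilon$. Hence some $y_j\in S\cup\{0\}$ has $\phi_j(y_j)\le3\eta$. By (S2), $\phi_j>5\eta$ on $V\cup\{0\}$, so $y_j$ is a candidate. Lemma B.1 gives $\|y_j-w_j\|\le5\lambda$.

If $\|\bar x_i-y_j\|>12\lambda$, then $\|\bar x_i-w_j\|>7\lambda$, and Lemma B.1 gives $\phi_j(\bar x_i)>5\eta$. Thus $\phi_j>5\eta$ on the whole hull tested in step 2 for $R=12\lambda$. Since $\phi_j(y_j)\le3\eta$, that hull is farther than $2\eta$ from $y_j$. Hence $R(y_j)\le12\lambda$.

*The pruned set is accurate.* Either $y_j$ is kept, or a candidate kept earlier lies within $24\lambda$ of it. In both cases some kept $y'_j$ satisfies
$$R(y'_j)\le12\lambda,\qquad\|y'_j-w_j\|\le29\lambda. \tag{B.1}$$
Conversely, let $y$ be kept, with $\bar w_l\in B_y$. If $R(y)>30\lambda$, then $y'_l$ was kept before $y$, and
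$$\|y-y'_l\|\le R(y)+\epsilon+29\lambda<2R(y).$$
This contradicts the pruning rule. Therefore $R(y)\le30\lambda$ and $\|y-w_l\|\le31\lambda$. The kept set is thus within Hausdorff distance $31\lambda$ of $W$.

*Refinement.* If $r$ columns are kept, each is replaced by a point of its own ball. That point is within $60\lambda+\epsilon\le61\lambda$ of the source matched to the ball. This proves the first claim.

Now let $\lambda\le\alpha_2/(250L)$. Distinct sources are at least $\alpha_2>58\lambda$ apart. The points $y'_j$ in (B.1) are therefore distinct, and exactly $r$ columns are kept. Each is within $31\lambda\le\alpha_2/(8L)$ of its matched source, and its ball contains the corresponding $\bar w_j$. Proposition 3.3 concludes the proof. ∎

### B.2. Proofs of the robustness of AP and IP

**Proof of Theorem 3.1.** By (F2), $\|\bar x_i\odot\bar x_{i'}-x_i\odot x_{i'}\|\le L\epsilon$. Applied to the pure columns, this gives (S1) with $\eta=L\epsilon$.

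Take $u_j$ from (F1), applied to the hull that defines $\alpha_X$. That hull contains $\mathcal H(\Pi_2(W)_{\setminus j})$ and all $x_i\odot x_{i'}$. Hence (S2) holds with $a=\alpha_X$. Apply Proposition B.3 with $\lambda=LD\epsilon/\alpha_X$. ∎

**Lemma B.4 (Induction step).** *In IP, every call to Cover returns a list, and $V_t$ $\eta_t$-covers the virtual sources for all $t\le T$.*

*Proof.* The virtual sources have norm at most $\sqrt m$, which settles $t=0$. Assume the covering property at step $t$. Since $\eta_t\ge\epsilon$, Lemmas A.1 and B.2 show that a list $S_t$ is returned.

This list $(\eta_t+\epsilon)$-covers $\bar w_p$. Hence some $z\in\mathcal H(S_t)$ has $\|w_p-z\|\le\eta_t+2\epsilon$. We have $z\odot\bar w_l\in\mathcal H(V_{t+1})$, and
$$\begin{aligned}\|w_p\odot w_l-z\odot\bar w_l\|&\le\|(w_p-z)\odot\bar w_l\|+\|w_p\odot(w_l-\bar w_l)\|\\&\le\rho(\eta_t+2\epsilon)+\rho\epsilon\le\eta_{t+1}.\qquad∎\end{aligned}$$

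**Proof of Theorem 3.2.** Let $\eta=4\epsilon/(1-\rho)$. The choice of $T$ gives $\rho^T\eta_0\le\epsilon$. Hence $\eta_T\le\epsilon+3\epsilon/(1-\rho)\le\eta$, and Lemma B.4 gives (S1).

By induction, each $v\in V_T$ is a product of $p$ columns of $\bar X$, with $2\le p\le T+1$. By (F3), the corresponding noiseless product lies in $C_j=\mathcal H(\Pi_{2T+2}(W)_{\setminus j})$ for every $j$. By (F2), its distance to $v$ is at most
$$p\rho^{p-1}\epsilon\le(1+\rho+\dots+\rho^{p-1})\epsilon\le\eta.$$
Applying (F1) to $w_j$ and $C_j$ gives (S2) with $a=\alpha_\infty$. Apply Proposition B.3, using $L\le2$. ∎

### B.3. Proof of Theorem 3.4

The idea is to build two columns, each an LQ mixture involving the other, so that either can play the role of a source.

**Construction.** Fix $\delta\in(0,1]$ and $t\in[0,0.1]$. Define polynomials in two variables $x,y$ by
$$x'=x+\delta y,\qquad f=2x-x^2+2y,\qquad g=2x'-x'^2-2y.$$
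They satisfy
$$x'=(1-\delta)x+\tfrac\delta2(f+x^2),\qquad x=(1-\delta)x'+\tfrac\delta2(g+x'^2). \tag{B.2}$$

We turn $f,g,x,x'$ into vectors of $\mathbb R^{50}$. The first 49 entries are their values at $x=\sigma-\delta y/2$, for
$$\sigma\in\{0.10,0.11,\dots,0.16\},\qquad y\in\{-0.03,-0.02,\dots,0.03\}.$$
The last entry is $0$ for $f$ and $g$, and $t$ for $x$ and $x'$. All entries lie in $[0,\frac12]$. Set
$$\bar X=[f,g,x,x'],\qquad W=[f,g,x],\qquad W'=[f,g,x'].$$
The row permutation $y\mapsto-y$ exchanges $f$ with $g$ and $x$ with $x'$. It therefore suffices to study $W$.

The identities (B.2) hold on the first 49 rows. On the last row they fail by $\delta t(1-t/2)$. Both $W$ and $W'$ thus explain $\bar X$ with noise at most $\delta t$.

**All-order margin.** In a row with $y=0.03$, we have $f\ge0.22$ and
$$f-g\ge4y-2\delta y\ge0.06,\qquad f-x\ge f-x'=x-x^2+(2-\delta)y\ge0.1.$$
In that row, every product of two or more sources is at most $f/2$. Hence $f$ has margin at least $0.06$ at all orders. A row with $y=-0.03$ gives the same for $g$. The last row gives $x$ a margin of at least $t-t^2\ge t/2$. The same rows show that $x'$ is at distance at least $0.03\delta$ from each of $f,g,x$. Therefore
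$$\alpha_\infty\ge t/2,\qquad d_H(W,W')\ge0.03\delta. \tag{B.3}$$

**Order-two margin.** Write $[\mu]P$ for the coefficient of a monomial $\mu$ in a polynomial $P(x,y)$. Define
$$\ell(P)=\tfrac\delta2\big([x]P-[y]P\big)+[xy]P+2[x^3]P.$$
Using $g=2x-2(1-\delta)y-x^2-2\delta xy-\delta^2y^2$, we obtain:

| $P$ | $x$ | $f$ | $g$ | $x^2$ | $xf$ | $xg$ | $f^2$ | $fg$ | $g^2$ |
|---|---|---|---|---|---|---|---|---|---|
| $\ell(P)$ | $\delta/2$ | $0$ | $-\delta^2$ | $0$ | $0$ | $2\delta-4$ | $0$ | $4\delta-8$ | $8\delta-16$ |

A polynomial of degree at most six is determined by its values on our fixed $7\times7$ grid in $(\sigma,y)$. The change of variables to $(x,y)$ is bounded uniformly in $\delta$. On such polynomials, $\ell$ is therefore the inner product of the value vector with a vector whose norm is at most an absolute constant. By the table, $x$ has an order-two margin of at least a constant times $\delta$. Together with the margins of $f$ and $g$, this gives
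$$\alpha_2\ge c_0\delta \tag{B.4}$$
for an absolute constant $c_0>0$.

**Choice of parameters.** Let $c=\min(c_0/2,\,0.01)$.

For case 1, take $t=2b$ and $\delta=\min(1,\epsilon/(2b))$. Then $\alpha_2\ge\alpha_\infty\ge b\ge a$.

For case 2, take $t=2a$ and $\delta=\min(1,\epsilon/(2a))$. Then $\alpha_\infty\ge a$. Also $\delta\ge b/(2c)$, so (B.4) gives $\alpha_2\ge b$.

In both cases $\delta t\le\epsilon$, and (B.3) gives the stated distance.

**The noiseless case.** Take $t=0$ and $\delta=1$. By (B.2), $g=2x-(f+x^2)^2/4$. A linear dependence among the columns of $\Pi_3(W)$ would give a nonzero polynomial $P$ of degree at most three such that $P(f,g,x)$ vanishes on the grid. This expression has degree at most six in $(x,y)$, so it would vanish identically.

The map $(x,y)\mapsto(x,f)$ is onto $\mathbb R^2$. Hence $P(z_1,z_2,z_3)$ would be divisible by $z_2-2z_3+(z_1+z_3^2)^2/4$. That polynomial has degree four, a contradiction. ∎

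### B.4. Proof of Theorem 3.5

Call $a,b\in\{\pm1\}^d$ a *disjoint pair* if $(1-a_i)(1-b_i)=0$ for all $i$. Deciding whether two sets $A,B$ of at most $n$ vectors contain a disjoint pair is the Orthogonal Vectors problem. Under the randomized strong exponential time hypothesis, it cannot be solved in time $n^{2-\gamma}\operatorname{poly}(d)$ for any $\gamma>0$ [15].

By a standard subsampling argument, it suffices to find the pair when it is unique. Subsample $A$ and $B$ at each of the $O(\log^2n)$ pairs of dyadic rates. If a disjoint pair exists, then for one pair of rates the following has constant probability: exactly one element of $A$ that has a partner survives, and exactly one of its partners survives. Each run can be stopped at its time bound and its answer checked. We therefore assume that $(a^*,b^*)$ is the only disjoint pair in $A\times B$.

**Construction.** The matrix $X$ has a column $\hat a$ for each $a\in A$ and a column $\hat b$ for each $b\in B$. It also has $2d+2$ *fixed* columns $P,Q,U_1,\dots,U_d,U'_1,\dots,U'_d$.

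Each fixed column has a private row, in which it equals $\frac12$ and all other columns vanish. The remaining rows are indexed by the quadruples $(\xi,\zeta,p,q)$ with
$$\xi\in\{0,\pm1,a_1,\dots,a_d\},\qquad\zeta\in\{0,\pm1,b_1,\dots,b_d\},\qquad p,q\in\{0,\pm1\},$$
such that $(\xi+p)(\zeta+q)=0$ on all disjoint pairs of $\{\pm1\}^d$. Here $\xi$ and $\zeta$ are viewed as functions of $a$ and $b$. The entries of such a row are
$$\hat a:\xi(a),\quad\hat b:\zeta(b),\quad P:p,\quad Q:q,\quad U_k:q+4\mu_k,\quad U'_k:p+4\mu'_k.$$
We set $\mu_k=1-2d$ if $\xi$ is the function $a_k$, and $\mu_k=1$ otherwise. We define $\mu'_k$ from $\zeta$ in the same way.

Thus $m=O(d^2)$, and the construction is symmetric in $A$ and $B$. Let $W$ consist of $\hat a^*$, $\hat b^*$ and the fixed columns, so that $r=2d+4$. Recovering $W$ reveals the disjoint pair. It remains to check the model and the margin. We write Hadamard products by juxtaposition.

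**$X$ is an LQ mixture of $W$.** Let
$$g_k=\tfrac14\big(\hat a^*\hat b^*+P\hat b^*+PQ+\hat a^*U_k\big).$$
This vector vanishes on the private rows and equals $\mu_k\hat a^*$ on the others. Hence, for every $a\in A$,
$$\hat a=\hat a^*+\frac1d\sum_{k:\,a_k\ne a_k^*}(g_k-\hat a^*)\in\mathcal H(\Pi_2(W)).$$
The columns $\hat b$ are handled symmetrically.

**The margin $\alpha_X$ is positive.** The private rows give each fixed column a margin of at least $\frac14$. By symmetry, it remains to treat $\hat a^*$. Suppose that it is a nonnegative combination, with total weight at most one, of the other sources and of products of two columns of $X$.

Rows $(0,1,0,1)$ and $(0,0,1,0)$ are nonnegative and vanish at $\hat a^*$. Any term that is positive in one of them has weight zero. Only the following types of terms remain:
$$PQ,\quad P\hat b,\quad\hat a\hat a',\quad\hat a\hat b,\quad\hat aP,\quad\hat aQ,\quad\hat aU_k,\quad\hat aU'_k.$$
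Let $\omega$, with the corresponding subscript, be the total weight of each type. Rows $(\pm1,0,0,0)$ and $(1,0,1,0)$ give
$$\pm1=\omega_{aa}\pm4(\omega_{aU}+\omega_{aU'}),\qquad1=\omega_{aa}+\omega_{aP}+4\omega_{aU}+5\omega_{aU'}.$$
Thus $\omega_{aa}=\omega_{aP}=\omega_{aU'}=0$ and $\omega_{aU}=\frac14$. Rows $(1,0,-1,1)$, $(0,1,1,-1)$ and $(1,1,-1,0)$ then give, respectively,
$$\omega_{PQ}=\tfrac14+\omega_{aQ},\qquad\omega_{Pb}=\omega_{PQ},\qquad\omega_{ab}=\omega_{Pb}.$$
Since the total weight is at most one, $\omega_{aQ}=0$ and the other four types each have weight $\frac14$. Hence
$$4\hat a^*=\mathbb E\big[\hat a\hat b+P\hat b'+PQ+\hat a'U_k\big]$$
for some random $a,a'\in A$, $b,b'\in B$ and $k\in\{1,\dots,d\}$.

Fix $i$. Row $(a_i,0,0,0)$ gives
$$a_i^*=\mathbb E\big[(1-2d\,\mathbf 1_{k=i})\,a'_i\big]. \tag{B.5}$$
Rows $(a_i,1,0,-1)$ and $(1,b_i,-1,0)$ then give $\mathbb Ea_i=\mathbb Ea'_i$ and $\mathbb Eb_i=\mathbb Eb'_i$. With these identities, row $(a_i,b_i,-1,-1)$ gives
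$$\mathbb E[(1-a_i)(1-b_i)]=0.$$

This holds for all $i$, so $(a,b)$ is almost surely a disjoint pair and hence equals $(a^*,b^*)$. Then $\mathbb Ea'=a^*$, which forces $a'=a^*$ almost surely, because $a^*$ is a vertex of the cube. Now (B.5) gives $\Pr(k=i)=0$ for every $i$, a contradiction. ∎
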